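# Learning to Be Determinate: Sharp Rates for the Naive Credal Classifier 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive credal classifier 2 (NCC2) returns several classes when its prediction depends on the prior or on the missing values. We determine how often this happens in the worst case, up to constant factors. Suppose there are $N$ learning units, two classes with probabilities bounded away from zero, and $k$ features with $m$ values each. Let $\tau$ be the strength of the prior plus the number of missing values per feature. If, given the class, each feature depends on at most $r-1$ others, the worst-case probability of an indeterminate output has order
$$\min\Big\{1,\ \big(\tau^2km/N\big)^{1/\max(r,2)}+\tau k/\sqrt N\Big\}.$$
For any number of classes, the worst-case probability of returning a clearly inferior class has order $\min\{1,(\tau km/N)^{1/r}\}$. NCC2 therefore becomes determinate at the rate $N^{-1/2}$ under the naive hypothesis, but only at the rate $N^{-1/k}$ without it, even on complete binary data. Restricting the set of priors does not remove this curse of dimensionality.

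**Keywords:** naive credal classifier, naive Bayes, imprecise probabilities, determinacy, missing values, sample complexity

## 1. Introduction

How large must a data set be before a classifier that starts from ignorance can make up its mind?

The question is a natural one for the *naive credal classifier 2* (NCC2) of Corani and Zaffalon (2008), which extends the classifier of Zaffalon (2001). NCC2 considers the naive Bayes classifiers (NBCs) obtained from a set of priors and from all completions of the data. It discards a class only if all of them rank it below one and the same rival. When several classes remain, the output is *indeterminate*.

Corani and Zaffalon (2008, Section 4.3) observed that indeterminacy increases with small samples, many features and many values per feature. They conjectured that the factors which make NBC overfit also make NCC2 excessively cautious. For two classes, the overfitting of NBC is known to be $O(\sqrt{km/N})$ on every distribution, so one might expect a similar bound on indeterminacy.

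We know of no such bound, or of any other rate. The closest work is that of Corani and Benavoli (2010), who traced some cases of severe indeterminacy to zero counts and proposed restricting the set of priors. Ramoni and Sebastiani (2001) and Bian et al. (2024) give algorithms that decide whether a given prediction of NBC is the same for all completions of a given data set. Rates are known for the related problem of *targeted poisoning* (Hanneke et al., 2022; Chornomaz et al., 2025), but they concern the error of specially designed learners and do not apply to NCC2.

After fixing notation in Section 2, we obtain matching upper and lower bounds in Section 3. They show that the exponent of $N$ is decided by a factor absent from the conjecture, namely the dependence among the features. Dependence in pairs does not change the order of the worst-case indeterminacy. Dependence in groups of $r\ge3$ slows the rate to $N^{-1/r}$. The upper bounds require no margin condition, allow arbitrarily rare feature values, and hold for every missingness process that respects the given budget.

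Section 4 draws the consequences. It includes a domain with only three distinct rows on which NCC2 is indeterminate a quarter of the time after a billion complete observations. It also shows that the rate $N^{-1/k}$ already arises from two Dirichlet priors.

## 2. Setup

A *unit* consists of a class $C$, which takes one of $q\ge2$ values, and a vector of features $X=(A_1,\dots,A_k)\in\{0,\dots,m-1\}^k$, with $m\ge2$. The $N\ge1$ latent units of the learning set and the unit to classify are drawn independently from a distribution $P$. We write $\pi_c:=P(C=c)$, and $E_c$ for expectation given $C=c$.

We fix $\gamma\in(0,1/q]$ and assume $\pi_c\ge\gamma$ for every class. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on $\gamma$**. Note that $q\le1/\gamma$.

A graph on a family of random variables is a *dependency graph* if any two disjoint subfamilies with no edge between them are independent. For $1\le r\le k$, let $\mathcal P_r$ be the set of distributions under which, given each class, the features have a dependency graph of maximum degree at most $r-1$. Thus $\mathcal P_1$ is the naive hypothesis and $\mathcal P_k$ places no restriction on the features. Features that form independent groups of size at most $r$ give a member of $\mathcal P_r$.

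The *missingness process* (MP) hides at most $b$ values of each feature in the learning set. It may depend in any way on all the latent data. The classes of the learning units are observed, and so are the features of the unit to classify.

### 2.1 The Test of Dominance

We consider NCC2 with prior strength $s\ge1$, where every feature is declared subject to an unknown MP. Put
$$\tau:=s+b.$$

Fix an instance $x$. Let $n_c$ be the number of learning units of class $c$. Among these, let $n_{cj}$ count the units whose latent value of $A_j$ is $x_j$, let $\underline n_{cj}$ count those in which $x_j$ is observed, and let $\overline n_{cj}$ count those in which $x_j$ is observed or $A_j$ is missing. Define
$$L_c(u):=(n_c+u)^{1-k}\prod_{j=1}^k\underline n_{cj},\qquad U_c(u):=(n_c+u)^{1-k}\prod_{j=1}^k(\overline n_{cj}+u).$$
By Theorem 6 and Equation (15) of Corani and Zaffalon (2008), class $c$ *dominates* class $d$ exactly when
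$$\inf_{0<u<s}\frac{L_c(s-u)}{U_d(u)}>1.\tag{1}$$
NCC2 returns the classes that are not dominated.

### 2.2 Two Measures of Caution

Leaving the dependence on $x$ implicit, write
$$p_{cj}:=P(A_j=x_j\mid C=c),\qquad Q_c:=\prod_jp_{cj},\qquad f_c:=\pi_cQ_c,\qquad K_c:=\sum_j\frac1{p_{cj}}.$$
With unlimited complete data, NBC ranks the classes by $f_c$. Call $c$ *inferior* at $x$ if $f_c\le\frac12\max_df_d$. We study
$$I:=\Pr(\text{NCC2 returns more than one class}),\qquad J:=\Pr(\text{NCC2 returns an inferior class}).$$
Both probabilities are over the learning set and the unit to classify. The expected *determinacy* is $1-I$, whereas $J$ disregards indecision between classes that are nearly tied. We denote by $I_r^*$ and $J_r^*$ the suprema over all $P\in\mathcal P_r$ and all MPs, with $N,k,m,q,s,b$ fixed.

## 3. The Worst-Case Caution of NCC2

We first treat inferior classes and then near-ties. The distributions used for the lower bounds are described in Appendix A, and the proofs are in Appendix B.

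### 3.1 Reduction to the Latent Counts

The prior and the MP together move each count by at most $\tau$. For $n_c\ge1$, let
$$Q_c^\pm:=\prod_j\frac{(n_{cj}\pm\tau)_+}{n_c},$$
where $y_+:=\max(y,0)$.

**Lemma 1** *If $n_c,n_d\ge1$ and $c$ does not dominate $d$, then $n_cQ_c^-\le n_dQ_d^+$.*

This condition involves only latent data, so the MP plays no further part in the upper bounds.

### 3.2 Returning an Inferior Class

Shifting the counts by $\tau$ changes the score of class $d$ by a relative amount of about $\tau K_d/N$. For the true class $c$ this is small on average, because $E_cK_c\le km$. For a rival class, $K_d$ can be arbitrarily large. But a large $K_d$ means that some value of $x$ is rare in class $d$. The rival can then compete only if the other features favour it strongly. The next lemma limits how often they do.

**Lemma 2** *Let $P\in\mathcal P_r$, and let $c,d$ be classes, possibly equal. Where $Q_c>0$, put*
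$$R_{cd}:=\prod_j\frac{p_{dj}+1/(km)}{p_{cj}}.$$
*Then $E_cR_{cd}^{1/r}\le e$. If also $Q_d>0$, then $K_dQ_d\le km\,R_{cd}\,Q_c$.*

**Theorem 3** *For any number of classes,*
$$J_r^*\asymp\min\Big\{1,\Big(\frac{\tau km}N\Big)^{1/r}\Big\}.$$
*The same lower bound holds for $I_r^*$.*

For instance, if a fraction $\beta$ of each feature may be missing, then for large $N$ the worst-case probability of returning an inferior class has order $\min\{1,(\beta km)^{1/r}\}$.

### 3.3 Near-Ties

Between two nearly tied classes, it is sampling noise that makes NCC2 determinate. To measure this noise when $Q_d>0$, define
$$\psi_d(x'):=1+\sum_j\Big(\frac{\mathbf 1[x'_j=x_j]}{p_{dj}}-1\Big),\qquad\sigma_d^2:=E_d\,\psi_d(X')^2,$$
where $x$ is fixed and $X'$ is an instance drawn from class $d$.

**Lemma 4** *Fix $x$ and classes $d\ne d'$ with $Q_d,Q_{d'}>0$. Let $K:=K_d+K_{d'}$ and $\sigma:=\max(\sigma_d,\sigma_{d'})$. Then*
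$$\Pr(\text{neither of }d,d'\text{ dominates the other at }x)\lesssim\frac{\tau K}N+\frac{\tau K}{\sigma\sqrt N}.$$

Negatively dependent features can cancel each other's noise and make $\sigma$ small. With two classes, it turns out that they cannot do so on enough instances to change the rate.

**Theorem 5** *For two classes,*
$$I_r^*\asymp\min\Big\{1,\ \Big(\frac{\tau^2km}N\Big)^{1/\max(r,2)}+\frac{\tau k}{\sqrt N}\Big\}.$$
*For more classes, the lower bound is unchanged, and the upper bound holds with the last term multiplied by $r$.*

The extra factor does not matter at either end of the range of $r$.

**Corollary 6** *For any number of classes,*
$$I_1^*\asymp\min\Big\{1,\ \tau\sqrt{\frac{k(k+m)}N}\Big\},\qquad I_k^*\asymp\min\Big\{1,\Big(\frac{\tau^2m}N\Big)^{1/k}\Big\}\quad(k\ge2).$$

Hence, for small $\varepsilon$, the sample size that guarantees determinacy $1-\varepsilon$ has order $\tau^2k(k+m)/\varepsilon^2$ under the naive hypothesis. Without that hypothesis it is $\tau^2m\,(\Theta(1)/\varepsilon)^k$.

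## 4. Consequences

In this section there are two classes and the data are complete.

### 4.1 An Illustrative Example

Let the classes be equally likely and the features binary. In class 0 the instance is $(1,1,\dots,1)$ with probability $\varepsilon$, and $(0,0,\dots,0)$ otherwise. In class 1 it is always $(0,1,\dots,1)$. The instance determines the class.

Consider $x=(1,\dots,1)$, and let $\hat\varepsilon$ be its relative frequency in class 0. Then $L_1\equiv0$, $L_0(0)=n_0\hat\varepsilon^k$ and $U_1(s)=s$. By (1), the output is indeterminate whenever $N\hat\varepsilon^k\le s$.

Take $k=40$, $\varepsilon=1/2$, $s=1$ and $N=10^9$. The condition holds if $\hat\varepsilon\le0.59$, which is virtually certain. NCC2 is then indeterminate on a row that makes up a quarter of the domain and that it has seen about 250 million times, always with the same class.

### 4.2 Indeterminacy vs. Overfitting

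With any proper Dirichlet prior, NBC thresholds a sum of functions of single features. Such classifiers have VC dimension at most $km+1$. The expected gap between test error and training error is therefore $O(\sqrt{km/N})$ on every distribution (Boucheron et al., 2005, Section 3).

Corollary 6 gives the conjecture of Corani and Zaffalon a quantitative form. Under the naive hypothesis, with $s=1$ and $m\ge k$, the worst-case indeterminacy has exactly the order of this bound on overfitting. Without the naive hypothesis the two phenomena separate. A sample linear in $k$ still controls overfitting, but controlling indeterminacy takes a sample exponential in $k$.

In the example, NCC2 is right that the prediction depends on the prior. NBC with relative frequencies makes no errors, while NBC with the Laplace prior misclassifies the row of ones. It does so in the learning set too, so the failure is not overfitting.

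### 4.3 Restricting the Priors or Merging the Features

One might blame the extreme priors, as in the cases studied by Corani and Benavoli (2010). Removing them does not improve the worst-case exponent.

**Proposition 7** *Fix $k\ge2$ binary features. Consider two NBCs with fixed proper Dirichlet priors, which give pseudo-counts $\alpha<\alpha'$ to the pair $(A_1=1,\,C=1)$. For each large $N$ there is a distribution with equally likely classes on which they disagree with probability at least $(\frac12-o(1))\big((\alpha+\alpha')/N\big)^{1/k}$.*

Any credal classifier that contains both priors is indeterminate at least that often.

Changing the model does improve the exponent. Merge all the features into one feature with $m^k$ values. Corollary 6 then gives indeterminacy $O(s\sqrt{m^k/N})$ on every distribution. So for $k\ge3$ and large $N$, imposing the naive hypothesis makes the credal classifier *less* determinate in the worst case than making no independence assumption at all.

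## 5. Conclusions

The worst-case caution of NCC2 is governed by the sample size, the size of the model, the total ignorance $\tau$ and the dependence $r$. Only the last affects the exponent. This gives a reason to remove or merge redundant features that is distinct from the usual concern about overfitting.

The results have some limits. As usual for worst-case rates, the hard distributions depend on $N$. For three or more classes and intermediate $r$, one term of Theorem 5 is determined only up to a factor $r$. We have not treated vanishingly rare classes or features declared missing at random. If the unit to classify is incomplete with probability $p$, our upper bounds hold with $p$ added, but we do not claim that this is sharp.

## Appendix A. The Hard Distributions

All classes have probability $1/q$, and $\bar N:=N/q$. Two of the classes are called 0 and 1.

**The MP.** Choose an integer $\theta$ with $1\le\theta\le\theta_{\max}:=\lfloor s\rfloor+\lfloor b/2\rfloor$, and note that $\theta_{\max}\ge\tau/3$. Put $h:=(\theta-\lfloor s\rfloor)_+$. The MP hides all features of the first $h$ units of class 0 and of the first $h$ units of class 1. Then $2h\le b$ and $s+h\ge\theta$. Let $\nu_0,\nu_1$ be the numbers of complete units left in these two classes.

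**The features.** Choose integers $1\le g\le\lfloor k/r\rfloor$ and $1\le m'\le m-1$, and numbers $\varepsilon,t\in[0,1]$. Form $g$ blocks, each with one *pivot* feature and $r-1$ *companions*. The blocks are independent given the class, and features outside them are always 0.

- In class 0, a block is active with probability $\varepsilon/g$. An active block has its pivot uniform on $\{1,\dots,m'\}$ and all its companions equal to 1. An inactive block is all 0.
- In class 1, a pivot is uniform on $\{1,\dots,m'\}$ with probability $t/g$, and is 0 otherwise. Independently of it, its companions are all 1 with probability $1/g$, and all 0 otherwise.
- In any other class, all features are 0.

This distribution belongs to $\mathcal P_r$.

Call $x$ *special* if one block has a nonzero pivot and companions equal to 1, and all other features are 0. Let $\varphi(y):=y(1-y/g)^{g-1}$. This function increases on $[0,1]$, where $y/e\le\varphi(y)\le y$. An instance of class 0 is special with probability $\varphi(\varepsilon)$, and at such an instance
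$$Q_0=\frac{\varphi(\varepsilon)^r}{m'g^r},\qquad Q_1=\frac{\varphi(t)\varphi(1)^{r-1}}{m'g^r}.\tag{2}$$

For special $x$ and $\nu_0,\nu_1\ge1$, compute the following from the complete units:

- $\hat Q_0$, the product of the relative frequencies of $x_1,\dots,x_k$ in class 0;
- $a$, the number of units of class 1 that agree with $x$ on its nonzero pivot;
- $\Gamma$, the product of the relative frequencies, in class 1, of the other $k-1$ values of $x$.

**Lemma 8** *If $a\Gamma\le\nu_0\hat Q_0\le(a+\theta)\Gamma$, then NCC2 returns both 0 and 1 at $x$.*

## Appendix B. Proofs

We repeatedly use two elementary facts: $r^{1/r}$ is bounded, and $\min(1,y)\le y^{1/p}$ for $y\ge0$ and $p\ge1$. We also use two known results.

**(CS)** (Chen and Shao, 2007, Theorem 2.1.) Let $Z_1,\dots,Z_N$ be independent. Let $W=\sum_i\xi_i$, where $\xi_i$ is a centred function of $Z_i$ and $EW^2=1$. Let $\Delta$ be a function of all the variables, and $\Delta_i$ a function of all but $Z_i$. With $\Phi$ the standard normal distribution function,
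$$\sup_z|\Pr(W+\Delta\le z)-\Phi(z)|\le6.1\sum_iE|\xi_i|^3+E|W\Delta|+\sum_iE|\xi_i(\Delta-\Delta_i)|.$$

**(LL)** (The local de Moivre–Laplace theorem.) For each $A>0$ there are $c_A,v_A>0$ with the following property. A binomial variable with standard deviation $v\ge v_A$ gives probability at least $c_A/v$ to every integer within $Av$ of its mean.

**Proof [Lemma 1]** Let $0\le u\le s$. Since $\overline n_{dj}+u\le n_{dj}+\tau$, we have $U_d(u)\le n_dQ_d^+$. Since $\underline n_{cj}\le n_c$, we have
$$\frac{\underline n_{cj}}{n_c+u}\ge\frac{(\underline n_{cj}-s)_+}{n_c}\ge\frac{(n_{cj}-\tau)_+}{n_c},$$
so $L_c(u)\ge n_cQ_c^-$. The claim follows from (1). ■

**Proof [Lemma 2]** We use the colouring argument of Janson (2004). Let $Y_1,\dots,Y_k\ge0$ have a dependency graph of maximum degree at most $r-1$. Colour the graph properly with $r$ colours. Variables of one colour are mutually independent. Hölder's inequality across the colours therefore gives
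$$E\prod_jY_j^{1/r}\le\prod_j(EY_j)^{1/r}.\tag{3}$$
Given $C=c$, each factor of $R_{cd}$ has mean at most $1+1/k$, which proves the first claim. The second follows from $\prod_j(p_{dj}+1/(km))\ge Q_dK_d/(km)$. ■

Given the classes of the learning units, the counts $n_{c1},\dots,n_{ck}$ are binomial. They inherit the dependency graph of the features, so (3) applies to functions of them too. Theorem 3 needs two lemmas on these counts. In both, $P\in\mathcal P_r$, the instance $x$ is fixed, and we condition on the classes of the learning units, with $n_c=n\ge1$.

**Lemma 9** *Let $Q_c>0$, $\kappa\in\mathbb R$ and $0<z\le1/2$. Except with probability at most $20(r+|\kappa|)K_c/(nz^2)$,*
$$e^{-z}Q_c\le\prod_j\frac{(n_{cj}+\kappa)_+}n\le e^zQ_c.$$
*The same holds for any subset of the features, with $Q_c$ and $K_c$ computed on that subset.*

**Proof [Lemma 9]** The claim is trivial if $|\kappa|K_c/n>z/4$, so assume otherwise. Let $\delta_j:=n_{cj}/(np_{cj})-1$. Then $E\sum_j\delta_j^2\le K_c/n$. Each $\delta_j$ is correlated with at most $r-1$ others, so $\operatorname{Var}\sum_j\delta_j\le rK_c/n$. Except with probability at most $20rK_c/(nz^2)$, we therefore have both $|\sum_j\delta_j|\le z/4$ and $\sum_j\delta_j^2\le z/8$.

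On that event, the numbers $y_j:=\delta_j+\kappa/(np_{cj})$ satisfy $|\sum_jy_j|\le z/2$ and $\sum_jy_j^2\le z/2\le1/4$. Conclude by
$$|\log(1+y)-y|\le y^2\qquad(|y|\le1/2).\tag{4}$$
■

**Lemma 10** *Let $D:=\prod_j(p_{cj}+2\tau/n)-Q_c$. If $y>0$ and $y\ge2Q_c$, then $\Pr(Q_c^+\ge5y/6)\lesssim(D/y)^{1/r}$.*

**Proof [Lemma 10]** We may assume $D\le y/10$. Write $Q_c^+=M\prod_jY_j$, where
$$M:=\prod_j(p_{cj}+\tau/n),\qquad Y_j:=\frac{n_{cj}+\tau}{np_{cj}+\tau}.$$
Each $Y_j$ has mean 1 and variance at most $v_j:=1/(np_{cj}+\tau)$. Put $\Delta:=\prod_j(1+v_j)-1$. Since $\tau\ge1$, we have $M(1+\Delta)\le Q_c+D$. Hence $M\Delta\le D$ and $M\le3y/5$. The event in question is $\prod_jY_j\ge T$, where $T:=5y/(6M)>4/3$.

Suppose $r^2\Delta\ge1$. By (3) and Markov's inequality, the probability is at most $T^{-1/r}\le(r^2\Delta/T)^{1/r}$.

Suppose $r^2\Delta<1$. Split $\prod_jY_j$ into $r$ factors according to colour. Each factor has mean 1, and their variances sum to at most $\Delta$. On the event, some factor is at least $T^{1/r}$. Also $T^{1/r}-1\ge T^{1/r}/(4r)$, because $(3/4)^{1/r}\le1-1/(4r)$. By Chebyshev's inequality, the probability is at most $16r^2\Delta T^{-2/r}\le16(r^2\Delta/T)^{1/r}$.

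In both cases the claim follows from $\Delta/T\le6D/(5y)$. ■

**Proof [Theorem 3]** *Upper bound.* Put $\alpha:=4\tau/(\gamma N)$. We may assume $\alpha km\le1$. Except with probability $\lesssim1/N$, every class satisfies $|n_c/(N\pi_c)-1|\le1/20$. Condition on classes of the learning units for which this holds, and on the unit to classify being $(c,x)$. Then $Q_c>0$.

Let $d'$ maximize $f$ at $x$, and let $d$ be inferior. Put $y:=f_{d'}/\pi_d$. Then $y\ge2Q_d$, $y\ge\gamma Q_c$ and $Q_{d'}\ge\gamma Q_c$. If $d$ is returned, Lemma 1 gives $n_{d'}Q_{d'}^-\le n_dQ_d^+$. So at least one of the following holds:
$$Q_{d'}^-<e^{-1/20}Q_{d'},\qquad Q_d^+\ge\tfrac{19}{21}e^{-1/20}y\ge\tfrac56y.$$

By Lemmas 9 and 2, the first event has probability
$$\lesssim\min\{1,r\tau K_{d'}/N\}\lesssim(\tau kmR_{cd'}/N)^{1/r}.$$

For the second, the function $u\mapsto\prod_j(p_{dj}+u)-Q_d$ is increasing and convex for $u\ge0$, and it vanishes at 0. Since $2\tau/n_d\le\alpha\le1/(km)$, the quantity $D$ of Lemma 10 for class $d$ is at most $\alpha kmR_{cd}Q_c$. The second event thus has probability $\lesssim(\tau kmR_{cd}/N)^{1/r}$.

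The conditional probability of returning an inferior class is therefore $\lesssim(\tau km/N)^{1/r}\sum_dR_{cd}^{1/r}$, where the sum is over all classes. Average over $(c,x)$ using Lemma 2.

*Lower bound.* We bound from below the probability that both 0 and 1 are returned at an instance with $f_1=0<f_0$. This bounds both $I$ and $J$. Let $B$ be a sufficiently large constant depending on $\gamma$.

Suppose $N<B$. Let $A_1$ be uniform on $\{0,1\}$ in class 0, let every other feature value in every class be 0, and hide nothing. With probability at least $2^{-N-1}/q\gtrsim1$, the unit to classify has $A_1=1$ and no learning unit does. Then every $L_c$ vanishes and all classes are returned.

Suppose $N\ge B$. Use Appendix A with $t=0$. Choose admissible $\theta,g,m'$ that maximize $\theta gm'$ subject to $\theta gm'\le N/B$. Increasing one parameter by 1 at most doubles the product, so
$$\theta gm'\gtrsim\min\{\tau km/r,\ N\}.$$
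Set $\varepsilon:=\frac1{20}(\theta gm'/N)^{1/r}$ and fix a special $x$.

With probability at least $1/2$ we have $\nu_0,\nu_1\ge\bar N/2$. Condition on such class counts. By (3) and Markov's inequality, $\hat Q_0\le4^rQ_0$ with probability at least $3/4$.

If $r=1$, then $\Gamma=1$. Otherwise $\Gamma=Z^{r-1}$, where $Z$ is the product of the relative frequencies of one companion from each block. These $g$ features are independent. Their probabilities have product $\varphi(1)/g\ge1/(eg)$, and the reciprocals sum to at most $3g$. Lemma 9, with $r=1$, $\kappa=0$ and $z=1/2$, gives $Z\ge1/(5g)$ with probability at least $3/4$, because $g\le N/B$.

When both events occur, (2) gives
$$\frac{\nu_0\hat Q_0}\Gamma\le\frac{N(4\varepsilon)^r(5g)^{r-1}}{m'g^r}\le\frac{N(20\varepsilon)^r}{gm'}=\theta.$$
Since $a=0$, Lemma 8 applies. The unit to classify is special with probability at least $\varphi(\varepsilon)/q\gtrsim\min\{1,(\tau km/N)^{1/r}\}$. ■

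**Proof [Lemma 4]** Index the $2k+2$ counts $n_{dj},n_d,n_{d'j},n_{d'}$ by $\iota$. Give them the weights $w_\iota=1,\ 1-k,\ -1,\ k-1$ respectively, which sum to zero. Write each count as $\mu_\iota(1+\delta_\iota)$, where $\mu_\iota$ is its unconditional mean. Then
$$\sum_\iota\frac{\max(1,|w_\iota|)}{\mu_\iota}\le H:=\frac{2K}{\gamma N}.$$
We may assume $\tau H\le1/4$, so that every $\mu_\iota\ge4\tau$.

Except with probability at most $4H$, all $|\delta_\iota|\le1/2$. On that event, shifting a count by $\pm\tau$ changes its logarithm by at most $4\tau/\mu_\iota$. If neither class dominates the other, Lemma 1 in both directions and (4) then give
$$|t_0+W|\le4\tau H+V,\tag{5}$$
where
$$t_0:=\sum_\iota w_\iota\log\mu_\iota,\qquad W:=\sum_\iota w_\iota\delta_\iota,\qquad V:=\sum_\iota|w_\iota|\delta_\iota^2.$$

Write $\delta_\iota=\sum_ie_{i\iota}$, where $e_{i\iota}$ is the centred indicator that unit $i$ contributes to count $\iota$, divided by $\mu_\iota$. Then $W=\sum_i\xi_i$ with $\xi_i:=\sum_\iota w_\iota e_{i\iota}$. Since the weights sum to zero, $\xi_i$ equals $\psi_d(X_i)/(N\pi_d)$ if unit $i$ has class $d$, equals $-\psi_{d'}(X_i)/(N\pi_{d'})$ if it has class $d'$, and is 0 otherwise. Thus
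$$|\xi_i|\le H,\qquad v^2:=\operatorname{Var}W\ge\sigma^2/N.$$

We have $Ee_{i\iota}^2\le1/(N\mu_\iota)$ and $Ee_{i\iota}^4\le1/(N\mu_\iota^3)$. Hence $E\delta_\iota^4\le4/\mu_\iota^2$, and so $\|V\|_2\le2H$. Put $V_i:=\sum_\iota|w_\iota|(\delta_\iota-e_{i\iota})^2$, which does not depend on unit $i$. By independence,
$$\|V-V_i\|_2\le\sum_\iota|w_\iota|\big(2\|\delta_\iota-e_{i\iota}\|_2\|e_{i\iota}\|_2+\|e_{i\iota}^2\|_2\big)\le\frac{3H}{\sqrt N}.$$

Apply (CS) to $W/v$ with $\Delta=\pm V/v$, and use Cauchy–Schwarz on its last two terms. The distribution functions of $(W\pm V)/v$ are within $(6.1+2+3)H/v$ of $\Phi$. The probability of (5) is therefore
$$\Pr(W-V\le4\tau H-t_0)-\Pr(W+V<-4\tau H-t_0)\le\frac{(4\tau+24)H}v.$$
Adding $4H$ proves the claim. ■

Theorem 5 needs one more lemma, which controls the cancellation of noise.

**Lemma 11** *Let $P\in\mathcal P_r$ and $Q_d>0$. Then $\sigma_d\ge1$ and*
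$$K_d\le\sigma_d^2+k+\min\{kr,\ 3r\log(1/Q_d)\}.$$
*Moreover, $\ell_c:=(1+K_c-k)/\sigma_c$ satisfies $E_c\ell_c^2\le km$.*

**Proof [Lemma 11]** Since $E_d\psi_d=1$, we have $\sigma_d\ge1$. Put $S_j:=1/p_{dj}-1$ and $Y_j:=\mathbf 1[X'_j=x_j]/p_{dj}$. Then
$$\sigma_d^2=1+(K_d-k)+\sum_{j\ne l}\operatorname{Cov}(Y_j,Y_l).$$
Only adjacent pairs contribute, and there are fewer than $kr$ ordered adjacent pairs. The two indicators are both 1 with probability at least $(p_{dj}+p_{dl}-1)_+$. This gives $\operatorname{Cov}(Y_j,Y_l)\ge-\min(1,S_jS_l)$. Furthermore,
$$\min(1,S_jS_l)\le\min(1,S_j)+\min(1,S_l)\le\tfrac32\big(\log(1/p_{dj})+\log(1/p_{dl})\big).$$
Summing over adjacent pairs gives both bounds on $K_d$.

The last claim is the leverage argument from least squares. The sums of functions of single features form a subspace of $L^2(P(\cdot\mid C=c))$ of dimension at most $km$. Let $(\chi_i)$ be an orthonormal basis of it. For each $x$ in the support, $\psi_c$ lies in this subspace and $\psi_c(x)=1+K_c-k$. By Cauchy–Schwarz, $\ell_c^2\le\sum_i\chi_i(x)^2$. The mean of the right side is the dimension. ■

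**Proof [Theorem 5]** Put $\eta:=\tau^2km/N$ and $\rho:=\max(r,2)$.

*Upper bound.* We may assume $\eta\le1$. By Theorem 3, an inferior class is returned with probability $\lesssim\eta^{1/\rho}$. It remains to consider outputs that contain two classes $d\ne d'$, neither of them inferior.

Condition on the unit to classify being $(c,x)$. Then $Q_d,Q_{d'}\ge\gamma Q_c/2$. In the notation of Lemma 4, Lemma 2 gives $K\lesssim kmR$, where $R:=R_{cd}+R_{cd'}$.

By Lemma 11, $K_d\le\sigma^2+2kr$. So either $K_d\le2\sigma^2$ or $K_d\le4kr$. In both cases $K_d/\sigma\lesssim\sqrt{K_d}+kr$, and likewise for $d'$. Lemma 4 bounds the conditional probability of returning both classes by a constant times
$$\min\Big\{1,\ \eta R+\sqrt{\eta R}+\frac{r\tau k}{\sqrt N}\Big\}\lesssim(\eta R)^{1/\rho}+\frac{r\tau k}{\sqrt N}.$$
By Lemma 2 and Jensen's inequality, $E_cR^{1/\rho}\lesssim1$. Summing over pairs proves the bound for any number of classes.

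With two classes, $c$ is one of $d,d'$, so $\sigma\ge\sigma_c$. In addition,
$$\log(1/Q_d)\le\log(2/\gamma)+\log(1/Q_c)\lesssim1+K_c-k\le\ell_c\sigma.$$
The other bound of Lemma 11 now gives $K_d\lesssim\sigma^2+k+r\ell_c\sigma$. Hence $K_d/\sigma\lesssim\sqrt{K_d}+k+r\ell_c$, and likewise for $d'$. The term $r\tau k/\sqrt N$ above can therefore be replaced by $\tau k/\sqrt N+\min\{1,r\tau\ell_c/\sqrt N\}$. By Lemma 11, the mean of this minimum is at most
$$\min\{1,r\sqrt\eta\}\le(r^2\eta)^{1/\rho}\lesssim\eta^{1/\rho}.$$

*Lower bound, first term.* Use Appendix A, and suppose for now that
$$0<t\le\frac1{2r^4},\qquad\lambda:=\frac{\bar Nt}{gm'}\ge\lambda_0\theta^2,\tag{6}$$
where $\lambda_0$ is a large absolute constant. Choose $\varepsilon\in[t,1]$ with $\varphi(\varepsilon)^r=\varphi(t)\varphi(1)^{r-1}$. By (2), $Q_0=Q_1$ at special instances. Also $\varepsilon\ge\varphi(\varepsilon)\ge t^{1/r}/e$, so
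$$r^2t/\varepsilon\le e\,r^2t^{1-1/r}\le e.$$

Fix a special $x$. We have $h\le\theta\le\sqrt\lambda\le\sqrt{\bar N}$. By Chebyshev's inequality, with probability at least $1/2$ both $\nu_0$ and $\nu_1$ are within $3\sqrt{\bar N}$ of $\bar N$. Condition on such class counts.

Features outside the blocks contribute factors equal to 1 to $\hat Q_0$ and $\Gamma$. In each of these two products, the reciprocal probabilities of the remaining features sum to at most $3rgm'/\varepsilon$. Apply Lemma 9 to each product, with $\kappa=0$ and $z=100/\sqrt\lambda$. Each application fails with probability at most
$$\frac{120\,r^2gm'}{\varepsilon\bar Nz^2}=\frac{120\,r^2t}{10^4\,\varepsilon}<\frac14.$$
The population value of $\hat Q_0/\Gamma$ is $t/(gm')$. So with conditional probability at least $1/2$,
$$y:=\nu_0\hat Q_0/\Gamma=\lambda+O(\sqrt\lambda),$$
with an absolute implied constant.

In class 1 each pivot is independent of all other features. Hence $a$ is independent of $(\hat Q_0,\Gamma)$. It is binomial with mean $\lambda+O(\sqrt\lambda)$ and success probability at most $1/2$. The interval $[y-\theta,y]$ contains at least $\theta$ integers, all within $O(\sqrt\lambda)$ of that mean. By (LL), $a$ falls in it with probability $\gtrsim\theta/\sqrt\lambda$. Lemma 8 now gives
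$$I\gtrsim\varphi(\varepsilon)\,\theta/\sqrt\lambda\gtrsim t^{1/r}\,\theta/\sqrt\lambda.\tag{7}$$

It remains to choose the parameters. Put $B_r:=2q\lambda_0r^4$. If $N<B_r$, then $N^{1/r}\lesssim1$, and Theorem 3 gives $I_r^*\gtrsim1$. Otherwise choose admissible $\theta,g,m'$ that maximize $\theta^2gm'$ subject to $\theta^2gm'\le N/B_r$. As before,
$$\theta^2gm'\gtrsim\min\{\tau^2km/r,\ N/r^4\}.$$
For $r=1$ take $t:=1/2$, and for $r\ge2$ take $t:=\lambda_0\theta^2gm'/\bar N$. In both cases (6) holds, and (7) gives $I\gtrsim\min\{1,\eta^{1/\rho}\}$.

*Lower bound, second term.* The bound just proved is $\gtrsim N^{-1/2}$. We may therefore assume that $\tau k$ and $N$ both exceed a large constant.

Let all features be 0 in classes 0 and 1, and all be 1 in any other class. Use the MP of Appendix A with $\theta:=\min\{\theta_{\max},\lfloor\sqrt N\rfloor\}$. Consider $x=(0,\dots,0)$, which has probability $2/q$. The other classes have $L_c\equiv0$ there, so they dominate nothing.

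Put $u:=(\theta-h)/2\in(0,s/2]$, and suppose $n_0,n_1\ge\bar N/2$. For $c=0,1$ we have $U_c(u)=n_c+u$ and
$$L_c(s-u)\le L_c(u)=(n_c+u)\Big(1-\frac{h+u}{n_c+u}\Big)^k\le(n_c+u)\,e^{-k\theta/(4N)}.$$
The ratio of $n_0+u$ and $n_1+u$, in either order, is at most $e^{2q|n_0-n_1|/N}$. So neither class dominates the other if
$$|n_0-n_1|\le\omega:=\min\{k\theta/(8q),\sqrt N\}.$$
Our assumption on $\tau k$ and $N$ ensures that $\omega\ge1$.

With probability at least $1/2$ we have $n_0+n_1\ge3\bar N/2$. Given this sum, $n_0$ is a symmetric binomial variable. By (LL), $|n_0-n_1|\le\omega$ with probability $\gtrsim\omega/\sqrt N$, and in that case $n_0,n_1\ge\bar N/2$. Hence $I\gtrsim\min\{1,\tau k/\sqrt N\}$. The larger of the two lower bounds has the stated order. ■

**Proof [Corollary 6]** The case $r=1$ is immediate from Theorem 5. For $r=k\ge2$, use $k^{1/k}\asymp1$ and $\min\{1,\tau k^2/\sqrt N\}\le(\tau^2k^4/N)^{1/k}\lesssim(\tau^2/N)^{1/k}$. ■

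**Proof [Proposition 7]** Use the distribution of Section 4.1 with $\varepsilon:=((\alpha+\alpha')/N)^{1/k}$, and let $x=(1,\dots,1)$. Multiply the estimated joint probabilities at $x$ by $N$. Since $N\varepsilon\to\infty$, the score of class 0 converges in probability to $N\varepsilon^k/2=(\alpha+\alpha')/2$ under both priors. The score of class 1 converges to $\alpha$ under one prior and to $\alpha'$ under the other. So the predictions at $x$ differ with probability tending to 1, and $x$ has probability $\varepsilon/2$. ■

**Proof [Lemma 8]** A class other than 0 and 1 has a zero count at the nonzero pivot, so it dominates nothing. Since $n_c\ge\nu_c$, we have $L_0(0)\le\nu_0\hat Q_0$ and $L_1(0)\le a\Gamma$. Adding $h+s$ to both the numerator and the denominator of a relative frequency cannot decrease it. Hence $U_0(s)\ge\nu_0\hat Q_0$ and $U_1(s)\ge(a+\theta)\Gamma$. The hypothesis now gives $L_0(0)\le U_1(s)$ and $L_1(0)\le U_0(s)$. Letting $u\to s$ in (1) shows that neither class dominates the other. ■
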